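\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\tO}{\widetilde O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{Almost Optimal Arithmetic Complexity for Computing\\ Semi-Discrete Wasserstein Barycenters over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many arithmetic operations a network of $m$ agents needs to compute an $\e$-optimal Wasserstein barycenter on $n$ support points, when each agent can sample from its measure and evaluate the transport cost. Krawtschenko, Uribe, Gasnikov and Dvurechensky obtained $\tO(mn^2/\e^2)$ on expander graphs and asked whether this can be lowered, as it can for discrete measures. We answer the question up to a factor $n^{o(1)}$ and logarithms. Let $K=\min\{m,n,\e^{-2}\}$. We give a distributed algorithm with quantized messages that uses $\tO(Kn^2/\e^2+mn)$ operations on every network of diameter at most $n$, where $mn$ is the size of the output. We then prove that every algorithm needs $Kn^{2-o(1)}/\e^2$ cost evaluations, even if samples, communication and all other computation are free. In particular, the rate $\tO(mn^2/\e)$ of the discrete problem cannot be attained in the semi-discrete one.
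\end{abstract}

\section{Introduction}

The Wasserstein barycenter (WB) is the mean of a family of probability measures with respect to an optimal transport (OT) cost \cite{AC}. It is used to average images and shapes, and to merge posterior distributions computed on separate parts of a data set. In such tasks the measures are often continuous, known only through samples, and held by different machines.

The price of using WB is computation. For $m$ explicit histograms with $n$ atoms, accuracy $\e$ costs $\tO(mn^2/\e)$ operations \cite{DT}. In the \emph{semi-discrete} problem the measures are sampled and the barycenter has $n$ prescribed atoms. For this problem the decentralized method Q-DecPDSAG of Krawtschenko, Uribe, Gasnikov and Dvurechensky \cite[Theorem 2]{KUGD} uses $\tO(mn^2/\e^2)$ operations on expanders, and more on other graphs. That paper ends by asking whether the operation count can be improved as in the discrete case. We show that, for general costs, a polynomial improvement is possible precisely when $m$ is polynomially larger than $\min\{n,\e^{-2}\}$.

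Our \textbf{contributions} are the following, with $K=\min\{m,n,\e^{-2}\}$.
\begin{itemize}
\item We give a distributed algorithm that uses $\tO(Kn(n+D)/\e^2+mn)$ operations on a network of diameter $D$. Its bounds on rounds, bits and samples are no larger than those of \cite{KUGD}, up to logarithms.
\item We prove that $Kn^{2-o(1)}/\e^2$ cost evaluations are necessary. The algorithm may draw any number of samples and choose adaptively which support points to compare with each of them.
\item The upper bound rests on a general multilevel cutting-plane method for nonsmooth problems. It needs only $\tO(n)$ iterations, so its linear algebra does not dominate the cost evaluations.
\item The lower bound rests on a recursive construction of flow networks whose value cannot be estimated without almost linearly many queries to the arcs.
\end{itemize}

\textbf{Related works:}
Stochastic ascent on the semi-discrete dual was introduced in \cite{GCPB}. Decentralized accelerated methods for WB were developed in \cite{DDGUN,KUGD}, and large-deviation bounds for the quantized method are given in \cite{PDUG}. The statistical error of empirical barycenters with $n$ atoms is bounded in \cite{PPC}. Two of the three cases of our algorithm use known techniques: mirror descent over randomly chosen measures \cite{Dv}, and local steps between communications \cite{LLZ} combined with optimistic exponential weights \cite{SALS}.

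The third case combines multilevel Monte Carlo \cite{Giles}, a stopping rule in the style of Lepski \cite{Lep}, and a softened form of the hybrid volumetric barrier \cite{Vaidya,LSW}. The multilevel gradient estimators of \cite{ACJJS,HCH} need consecutive levels to be close, which fails for approximate subgradients of a nonsmooth function. The stochastic cutting-plane methods of \cite{GGE,MOSZ} make every cut reliable, whereas ours lets errors cancel across iterations.

Almost quadratic query lower bounds for estimating matching size and earth mover's distance at constant accuracy were proved in \cite{BRR,ABRR}, also by recursive constructions. They concern one transport problem and do not give the factor $K/\e^2$. Our recursion starts instead from the hardness of monotonicity testing \cite{BB} and its link with matchings \cite{FLNRRS}. It also uses expanding parity constraints, as in \cite{BOT}, and the query simulation of \cite{GLSS}.

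Section~\ref{sec:problem} states the problem and summarizes the bounds. Section~\ref{sec:dual} describes the local computations. Section~\ref{sec:general} presents the general method, and Section~\ref{sec:main} contains the algorithm and the two main theorems. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\textbf{Notations:}
$S_1(n)$ is the probability simplex, $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\|v\|_H^2=v^THv$. The graph Laplacian has condition number $\chi$ and $\kappa\ge m$ nonzero entries. The symbol $\tO$ hides powers of $\ln(mn/(\e\delta))$, where $\delta$ is the failure probability.

\section{Problem Statement and Results}\label{sec:problem}

The agents are the $m$ vertices of a fixed connected undirected graph of diameter $D$. In one round, each agent may exchange messages with its neighbors. Agent $i$ draws independent samples from a measure $\mu_i$ on a space $\mathcal Y$. The cost of moving $y$ to the $j$-th of $n\ge2$ support points is $c_j(y)\in[0,1]$. For $\gamma\in[0,1]$ and $p\in S_1(n)$, let
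\begin{equation}\label{eq:W}
\W_i(p)=\inf_{\pi}\ \E_{Y\sim\mu_i}\sum_{j=1}^n\pi_j(Y)\big(c_j(Y)+\gamma\ln\pi_j(Y)\big),\qquad \W=\frac1m\sum_{i=1}^m\W_i,
\end{equation}
where $\pi:\mathcal Y\to S_1(n)$ is measurable and $\E\pi(Y)=p$. This is the regularized distance of \cite{KUGD}, up to a term that does not depend on $p$. Let $p^*$ minimize $\W$. An \emph{$\e$-solution} is a point $\hat p\in S_1(n)$ with $\W(\hat p)\le\W(p^*)+\e$. We require this of the realized output, while \cite{KUGD} requires it of the expected output.

We count one operation for drawing a sample or a random number, for evaluating one cost $c_j(y)$, and for one elementary operation on reals. The cost is a black box: an algorithm learns about a sample $y$ only by evaluating costs $c_j(y)$. The methods of \cite{GCPB,DDGUN,KUGD,PDUG} are of this kind.

\begin{remark}
Our algorithm sends its messages along a rooted breadth-first spanning tree, which we take as precomputed. Since $D=O(\sqrt\chi\ln m)$ \cite{CFM}, our bounds can be compared directly with bounds in terms of $\chi$. Table~\ref{tab} does so.
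\end{remark}

\begin{table}[h]
\centering\small
\caption{Complexity bounds without logarithms. Here $K=\min\{m,n,\e^{-2}\}$, and $T_*\le\min\{\sqrt n/\e,\e^{-2}\}$ is defined in Theorem~\ref{th:upper}.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Q-DecPDSAG \cite[Theorem 2]{KUGD} & Theorem~\ref{th:upper} & Lower bound\\
\midrule
Operations & $\chi n\max\{mn,\kappa\}/\e^2$ & $Kn(n+D)/\e^2+mn$ & $Kn^{2-o(1)}/\e^2$\\
Operations, expander & $mn^2/\e^2$ & $Kn^2/\e^2+mn$ & $Kn^{2-o(1)}/\e^2$\\
\midrule
Rounds & $\sqrt{\chi n}/\e$ & $DT_*$ & \\
Total bits & $\sqrt\chi\,\kappa\min\{n^{3/2}/\e,n/\e^2\}$ & $mnT_*$ & \\
Samples & $\sqrt\chi\,mn/\e^2$ & $Kn/\e^2$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Duality and Quantization}\label{sec:dual}

\subsection{A dual problem on a box}

We first extend the objective to all of $\R^n$. Put $\e_1=\e/C_0$ for a large absolute constant $C_0$, and $R=1+\gamma\ln(n/\e_1)$. Let $\e'$ be the power of two in $[\e_1/R,2\e_1/R)$. For $\lambda\in\Lambda=[-1,1]^n$, define
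\[
\Phi(\lambda,y)=\max_{\pi\in S_1(n)}\sum_j\pi_j\Big(\lambda_j-\frac{c_j(y)+\gamma\ln\pi_j}{R}\Big)\in[-2,2].
\]
A maximizer $\pi(\lambda,y)$ is a softmax vector, or a vertex if $\gamma=0$. It is a subgradient of $\Phi(\cdot,y)$ and costs $O(n)$ operations. Set
\[
J_i(\lambda,x)=\la\lambda,x\ra-\E_{Y\sim\mu_i}\Phi(\lambda,Y),\qquad f_i(x)=\max_{\lambda\in\Lambda}J_i(\lambda,x),\qquad F=\frac1m\sum_if_i .
\]
Each $f_i$ is convex and $1$-Lipschitz for $\|\cdot\|_1$. Let $P(x)=x_+/\|x_+\|_1$, or the uniform vector if $x_+=0$.

\begin{proposition}\label{prop}
For every $x\in\R^n$,
\[
F(P(x))\le\W(P(x))/R\le F(x)+\e'.
\]
Hence $F(p^*)\le\inf F+\e'$. Moreover, if $F(x)\le F(p^*)+(C_0/2-1)\e'$, then $P(x)$ is an $\e$-solution.
\end{proposition}

\subsection{Quantized approximate subgradients}

We call $\lambda\in\Lambda$ a \emph{$\sigma$-subgradient} of $f_i$ at $x$ if $f_i(z)\ge f_i(x)+\la\lambda,z-x\ra-\sigma$ for all $z$.

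\begin{lemma}\label{lm:oracle}
Let $x\in\R^n$ and $\sigma,\beta\in(0,1]$. With $N=O((n+\ln(2/\beta))/\sigma^2)$ samples and $O(nN)$ operations, agent $i$ can compute $\lambda\in\Lambda$ and $\hat f\in\R$, with $O(\ln((2+\|x\|_1)/\sigma))$ bits per entry, such that the following holds. With probability at least $1-\beta$, $\lambda$ is a $\sigma$-subgradient of $f_i$ at $x$ and $|\hat f-f_i(x)|\le\sigma$.
\end{lemma}

Coarse answers are thus much cheaper than accurate ones. The next section shows how to manage with many coarse answers and few accurate ones.

\section{General Multilevel Cutting-Plane Method}\label{sec:general}

In this section $F=\frac1m\sum_if_i$ is any average of convex functions on $\R^n$. We write $\sigma_k=2^{-k}$ and take the accuracy to be $\e=\sigma_L$.

\begin{assumptions}\label{as}
There is $x^*$ with $\|x^*\|_2\le1$ and $F(x^*)\le\inf F+\e$. Given $(i,x,\sigma)$, an oracle uses fresh randomness to return a $\sigma$-subgradient of $f_i$ at $x$ that lies in $[-1,1]^n$.
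\end{assumptions}

We use the absolute constants
\[
\nu=\frac1{30},\quad \rho=\frac1{100},\quad b=\frac{40}{\rho^2},\quad \theta=20\rho b,\quad r=\frac4\theta,\quad \zeta=\frac1{420\,\theta(4b+180)} .
\]

\textbf{The potential.} Let $w(a)=1/(1+(a-1)^2)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(a)=\nu\int_{-\infty}^aw+2\int_0^{a_+}w$. The method stores an affine function $A$ and a list of affine functions $a_j$, called \emph{cuts}, with gradients $u_j$. They determine
\[
H(z)=nI+\sum_jw(a_j(z))u_ju_j^T,\qquad
\Psi(z)=A(z)+\frac{\nu n}2\|z\|_2^2+\sum_j\psi(a_j(z))+\ln\det\frac{H(z)}n .
\]
Since $\psi$ grows linearly, a cut penalizes a half-space without removing it. At the current point $x$ we write $\|h\|_x=\|h\|_{H(x)}$ and $|v|=\|v\|_{H(x)^{-1}}$. A \emph{comparator} is any fixed rule that accepts a pair $(v,\vartheta)$ if $|v|\le\vartheta/2$ and rejects it if $|v|>2\vartheta$.

\textbf{Chains.} A chain draws a uniform index $i$. For $k=0,\dots,L$, it obtains $\sigma_k$-subgradients $\lambda_k$ and $\lambda_k'$ of $f_i$, at $x$ and at a probe point $x-h$ respectively. There are two ways to test a level $k\ge1$.
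\begin{itemize}
\item In a \emph{plain} chain, level $k$ passes if $(\lambda_k-\lambda_{k-1},4\theta\sigma_k)$ is accepted. The $\lambda'_k$ are not needed.
\item In a \emph{probed} chain, it passes if $(\lambda_k-\lambda_{k-1},\theta\sigma_k)$ and $(\lambda'_k-\lambda_{k-1},\theta\sigma_k)$ are both accepted.
\end{itemize}
Let $\tau\in\{0,\dots,L\}$ be the largest number such that levels $1,\dots,\tau$ pass. If $\tau<L$, let $v$ be the first difference rejected at level $\tau+1$.

\textbf{Batches.} For each $k=0,\dots,L$, a batch generates $M_k=4^{L-k}M$ independent chains up to level $k$ only. Let $\mathrm{avg}_k$ be the average over these chains, and $\lambda_{-1}=0$. The batch returns
\[
\hat g=\sum_{k=0}^L\mathrm{avg}_k\big[\mathbf 1_{\tau\ge k}(\lambda_k-\lambda_{k-1})\big],\qquad
\hat s=\sum_{k=1}^L\mathrm{avg}_k\big[\mathbf 1_{\tau=k-1}\,\sigma_{k-1}\big].
\]
If $\hat s>0$, it also picks a chain with probability proportional to its contribution to $\hat s$ and returns $\hat v=v/|v|$.

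Stopping at $\tau$ keeps the variance small but creates a bias. A chain that stops early has found a kink of $f_i$, and the resulting cut pays for this bias. The probe ensures that a large gradient comes with either a large optimality gap or many kinks, which permits normalized steps.

\begin{algorithm}[h]
\caption{Multilevel Cutting-Plane Method}\label{alg:general}
\begin{algorithmic}[1]
\STATE Set $x=0$ and $A=0$, with no cuts.
\FOR{$t=0,\dots,T-1$}
\STATE Fix a comparator and run a plain batch, obtaining $\hat g^0$.
\STATE Choose $h$ with $\|h\|_x\le r$ and $\la\hat g^0,h\ra\ge r(|\hat g^0|-\e)$.
\STATE Fix a second comparator. Run two independent probed batches with it, obtaining $(\tilde g,\tilde s)$ and $(\hat g,\hat s,\hat v)$.
\STATE Set $\eta=\zeta/(|\tilde g|+\tilde s+3\e)$ and $q=\eta\hat g$. If $|q|>10^{-4}$, abort.
\STATE Add $\la q,z-x\ra$ to $A(z)$. With probability $\min\{1,b\eta\hat s\}$, add the cut $\rho\la\hat v,z-x\ra$.
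\STATE Move $x$ by Lemma~\ref{lm:update}, so that $|\nabla\Psi(x)|\le\zeta$ for the new $\Psi$ and $H$.
\ENDFOR
\ENSURE All points visited.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:general}
Under Assumptions~\ref{as}, there are $T=O(n\ln(n/\e))$ and $M=O(\ln^2(n/\e))$ such that, with probability at least $1/2$, Algorithm~\ref{alg:general} visits a point with $F(x)\le F(x^*)+3\e$. For each $k\le L$, an iteration makes $O(M\sigma_k^2/\e^2)$ oracle calls and comparisons at accuracy $\sigma_k$. Its remaining work is $O(n)$ operations per call and $\tO(n^3)$ further operations.
\end{theorem}

\section{Proposed Algorithm and Analysis}\label{sec:main}

Algorithm~\ref{alg:main} minimizes the function $F$ of Section~\ref{sec:dual}. It has one case for each term in $K$. A \emph{pass} sends a message from the root down the tree and returns sums to the root. Appendix~\ref{app:upper} specifies the parameters and the messages.

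\begin{algorithm}[h]
\caption{Distributed Quantized Computation of the Semi-Discrete Barycenter}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{A) $K=m$.} All agents run stochastic dual ascent. Between blocks of local steps, the root averages the dual vectors and updates $p$ by optimistic exponential weights. Let $\hat p$ be the mean iterate.
\STATE \textbf{B) $K=\e^{-2}<m$.} In each pass, one random agent returns an $\e'$-subgradient, and the root updates $p$ by exponential weights. Let $\hat p$ be the mean iterate.
\STATE \textbf{C) $K=n<\min\{m,\e^{-2}\}$.} The root runs Algorithm~\ref{alg:general} with accuracy $\e'$, $O(\ln(2/\delta))$ times. A chain with index $i$ is computed by agent $i$. Let $\hat p$ be the point $P(x)$, over all visited $x$, with the smallest estimated value of $F$.
\STATE The root rounds $\hat p$ and sends it to all agents.
\end{algorithmic}
\end{algorithm}

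\begin{theorem}\label{th:upper}
Let $\gamma\in[0,1]$ and $\e,\delta\in(0,1/2]$. Set $T_*=\min\{\sqrt n/\e,\e^{-2}\}$ if $K=m$, and $T_*=K$ otherwise. With probability at least $1-\delta$, Algorithm~\ref{alg:main} gives all agents the same $\e$-solution. The total number of operations is
\[
\tO\Big(\frac{Kn(n+D)}{\e^2}+mn\Big).
\]
The algorithm uses $\tO(DT_*)$ rounds and $\tO(Kn/\e^2)$ samples, and sends $\tO(nT_*)$ bits over each tree edge.
\end{theorem}

The term $mn$ is the cost of writing the answer at every agent. The next theorem shows that the term $Kn^2/\e^2$ is almost optimal as well.

\begin{theorem}\label{th:lower}
There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $m\ge1$, $\e\le1/160$ and $0\le\gamma\le\e/\ln n$. Suppose that a randomized algorithm outputs an $\e$-solution with probability at least $9/10$ on every instance. Then, on some instance in which all $\mu_i$ have densities, its expected number of cost evaluations is at least
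\[
\min\{m,n,\e^{-2}\}\;\frac{n^{2-C/\ln\ln n}}{\e^2}.
\]
This holds even for a centralized algorithm with free samples and free computation.
\end{theorem}

The choice $\gamma=\e/(4\ln\Omega)$ of \cite{KUGD} is covered, because the volume parameter $\Omega$ is at least $n$ in our instances. For $m\le\min\{n,\e^{-2}\}$, the bound reads $mn^{2-o(1)}/\e^2$. Each hard measure has only $O(n)$ distinct cost vectors, so the separation from the discrete rate $mn^2/\e$ is not caused by the size of the input.

Counting samples cannot prove Theorem~\ref{th:lower}, since a sample need not cost $n$ evaluations. An algorithm can test many samples against a few support points, and in this way estimate cheaply a quantity that is a sum of local terms. We therefore build transport problems whose value cannot be inferred from any small part of the instance.

\section{Discussion and Future Work}\label{sec:disc}

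For black-box costs, small regularization and $D\le n$, Theorems~\ref{th:upper} and~\ref{th:lower} determine the arithmetic complexity of the semi-discrete WB problem up to logarithms and a factor $n^{O(1/\ln\ln n)}$. We do not know whether that factor can be made polylogarithmic. The lower bound does not apply to algorithms that use the coordinates of the samples, for example for quadratic costs in low dimension. We claim no optimality for rounds or bits, and the algorithm relies on a spanning tree, which gossip methods do not need. The constants in Algorithm~\ref{alg:general} are very large, and we have not tested it numerically.

\appendix

\bigskip\noindent
Auxiliary symbols are local to each appendix. We often use the Azuma--Hoeffding inequality in a Hilbert space \cite[Theorem 3.5]{Pin}: martingale differences with $\|\xi_s\|\le d_s$ satisfy
\begin{equation}\label{eq:azuma}
\Pr\Big(\Big\|\sum_s\xi_s\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_sd_s^2}\Big).
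\end{equation}

\section{Proof of Proposition~\ref{prop}}

A kernel in \eqref{eq:W} describes a pair $(Y,Z)$ with $Z\sim p$. Its value is $\E c_Z(Y)-\gamma\mathsf H(Z|Y)$, where $\mathsf H$ is entropy. Let $t=\frac12\|p-p'\|_1$. Given a pair $(Y,Z')$ with $Z'\sim p'$, draw $Z\sim p$ from a maximal coupling with $Z'$. The expected cost grows by at most $t$. By Fano's inequality,
\[
\mathsf H(Z'|Y)-\mathsf H(Z|Y)\le\mathsf H(Z'|Z)\le t\ln(en/t)\le t\ln(n/\e_1)+\e_1 .
\]
So the convex function $\W_i$ is continuous, and $\W_i(p)\le\W_i(p')+Rt+\e_1$.

Maximizing over kernels pointwise gives $\E\Phi(\lambda,Y)=\max_{p'}\{\la\lambda,p'\ra-\W_i(p')/R\}$. By the minimax theorem,
\[
f_i(x)=\min_{p'\in S_1(n)}\{\W_i(p')/R+\|x-p'\|_1\}.
\]
Thus $f_i\le\W_i/R$ on the simplex. The point $p=P(x)$ is an $\ell_1$-nearest point of the simplex to $x$, so $t\le\|x-p'\|_1$ for all $p'$. Hence $\W_i(P(x))/R\le f_i(x)+\e'$. Averaging over $i$ proves the two inequalities. The other claims follow from $F(p^*)\le\W(p^*)/R\le\W(P(x))/R$ and $R\e'\le2\e/C_0$. \qed

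\section{Proof of Lemma~\ref{lm:oracle}}

Start from a maximizer $\ell_1$ of $\la\cdot,x\ra$ on $\Lambda$. Let $\ell_{s+1}$ be the Euclidean projection onto $\Lambda$ of $\ell_s+\alpha(x-\pi_s)$, where $\pi_s=\pi(\ell_s,Y_s)$ and $\alpha=2\sqrt{n/N}$. Let $\lambda^*$ maximize $J=J_i(\cdot,x)$. The projection inequality gives
\[
2\alpha\la x-\pi_s,\lambda^*-\ell_{s+1}\ra\le\|\lambda^*-\ell_s\|_2^2-\|\lambda^*-\ell_{s+1}\|_2^2-\|\ell_{s+1}-\ell_s\|_2^2 .
\]
Since $\|\pi_s\|_2\le1$ and $\la x,\ell_{N+1}-\ell_1\ra\le0$, summing yields
\[
\sum_s\la x-\pi_s,\lambda^*-\ell_s\ra\le2n/\alpha+\alpha N/2=2\sqrt{nN}.
\]
Let $\bar\pi_s=\E[\pi_s\mid\ell_s]$, so that $x-\bar\pi_s$ is a supergradient of $J$ at $\ell_s$. For the mean $\bar\ell$ of $\ell_1,\dots,\ell_N$,
\[
0\le f_i(x)-J(\bar\ell)\le f_i(x)-\frac1N\sum_sJ(\ell_s)\le2\sqrt{\frac nN}+\frac1N\sum_s\la\pi_s-\bar\pi_s,\lambda^*-\ell_s\ra .
\]
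The last sum is a martingale with increments at most $4$. For $\hat f=\frac1N\sum_s(\la\ell_s,x\ra-\Phi(\ell_s,Y_s))$, the same is true of $N\hat f-\sum_sJ(\ell_s)$. By \eqref{eq:azuma}, both $f_i(x)-J(\bar\ell)$ and $|\hat f-f_i(x)|$ are at most $\sigma/2$ with probability $1-\beta$.

Round $\bar\ell$ and $\hat f$ to a dyadic grid of mesh at most $\sigma/(2+2\|x\|_1)$. This changes $J(\bar\ell)$ and $\hat f$ by at most $\sigma/2$. The rounded vector $\lambda$ is a $\sigma$-subgradient, because $f_i(z)\ge J(\lambda)+\la\lambda,z-x\ra$. \qed

\section{Proof of Theorem~\ref{th:general}}

We study the potential, then a single chain, and then combine the two. Note that $\psi$ is convex, $0\le\psi'\le5$ and $\psi'(0)\le\nu$. In particular, $\psi(a)\le5a_+$.

\begin{lemma}\label{lm:hess}
The function $\Psi$ is continuously differentiable, and $\nu H(z)\preceq\nabla^2\Psi(z)\preceq9H(z)$, with one-sided second derivatives where a cut vanishes. If $\|z-x\|_x\le1/4$, then $\frac{16}{25}H(x)\preceq H(z)\preceq\frac{16}9H(x)$.
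\end{lemma}

\begin{proof}
Let $V(y)=\ln\det(nI+\sum_je^{y_j}u_ju_j^T)$, evaluated at $y_j=\ln w_j$, where $w_j=w(a_j(z))$. The matrix $Q_{jl}=\sqrt{w_jw_l}\,u_j^TH^{-1}u_l$ satisfies $0\preceq Q\preceq I$. We have $\partial_jV=Q_{jj}\in[0,1]$ and $\partial_j\partial_lV=\mathbf 1_{j=l}Q_{jj}-Q_{jl}^2$. The matrix $(Q_{jl}^2)$ is positive semidefinite, and its $j$-th row sums to at most $Q_{jj}$. Hence $0\preceq\nabla^2V\preceq I$.

The second derivative of $\Psi$ in a direction $d$ is
\[
\nu n\|d\|_2^2+\sum_j\big(\psi''+Q_{jj}(\ln w)''\big)(a_j)\,\la u_j,d\ra^2+\dot y^T\nabla^2V\dot y,\qquad \dot y_j=(\ln w)'(a_j)\la u_j,d\ra .
\]
Here $((\ln w)')^2\le4w$. Also $(\ln w)''=2w^2((a-1)^2-1)$ lies in $[-2w,2w]$ and is nonnegative for $a\le0$. Since $\psi''=(\nu+2\cdot\mathbf 1_{a>0})w$, the coefficient in the sum lies in $[\nu w_j,(\nu+4)w_j]$. This proves the first claim.

The function $w^{-1/2}$ is $1$-Lipschitz, and $|a_j(z)-a_j(x)|\le w(a_j(x))^{-1/2}\|z-x\|_x$. So each $w(a_j)^{-1/2}$ changes by a factor in $[3/4,5/4]$, which proves the second claim.
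\end{proof}

\begin{lemma}\label{lm:update}
Suppose $|\nabla\Psi(x)|\le\zeta$, $|q|\le10^{-4}$, $|u|=\rho$ and $\iota\in\{0,1\}$. Form $\Psi^+$ and $H^+$ by adding $\la q,z-x\ra$ to $A$ and, if $\iota=1$, adding the cut $a(z)=\la u,z-x\ra$. Then
\[
\min\Psi^+\ge\Psi(x)+\iota\rho^2/10-90(\zeta^2+|q|^2).
\]
Moreover, $O(1)$ steps $z\leftarrow z-\frac1{18}H(x)^{-1}\nabla\Psi^+(z)$ lead from $x$ to a point $x^+$ with $\|x^+-x\|_x\le1/4$ and $\|\nabla\Psi^+(x^+)\|_{H^+(x^+)^{-1}}\le\zeta/2$.
\end{lemma}

\begin{proof}
We have
\[
\Psi^+(z)-\Psi(z)=\la q,z-x\ra+\iota\psi(a(z))+\iota\ln\big(1+w(a(z))u^TH(z)^{-1}u\big).
\]
Let $d=\|z-x\|_x\le1/4$. Then $w(a(z))\ge16/41$ and $u^TH(z)^{-1}u\ge9\rho^2/16$, so the logarithm is at least $\rho^2/5$. By convexity, $\psi(a(z))\ge-\nu\rho d$. With Lemma~\ref{lm:hess},
\begin{equation}\label{eq:local}
\Psi^+(z)\ge\Psi(x)+\iota\rho^2/5-(\zeta+|q|+\iota\nu\rho)d+\nu d^2/4 .
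\end{equation}
At $d=1/4$ the right side exceeds $\Psi(x)+3\cdot10^{-4}$, whereas $\Psi^+(x)\le\Psi(x)+\rho^2/2$. By convexity, the set $\{\Psi^+\le\Psi^+(x)\}$ lies in the open ball $d<1/4$. Minimizing \eqref{eq:local} over $d$ gives the first claim, because
\[
(\zeta+|q|+\iota\nu\rho)^2/\nu\le90(\zeta^2+|q|^2)+\iota\rho^2/10.
\]

On the ball, $\frac12H(x)\preceq H^+(z)\preceq2H(x)$, and so $\frac\nu2H(x)\preceq\nabla^2\Psi^+\preceq18H(x)$. The gradient steps therefore stay in the sublevel set and converge linearly at an absolute rate. The initial gap is at most $1$, so $O(1)$ steps suffice.
\end{proof}

Now fix an iteration, together with $h$ and both comparators. For a probed chain put $g=\E\lambda_\tau$ and $s=\E[\sigma_\tau\mathbf 1_{\tau<L}]$. Let $g^0$ be the mean of $\lambda_\tau$ for a plain chain, and let $\Delta=F(x)-F(x^*)$. By telescoping, the batches estimate $g^0$, $g$ and $s$ without bias. By the choice of $\hat v$,
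\begin{equation}\label{eq:vhat}
\E\big[\hat s\,\la\hat v,x^*-x\ra_+\big]=\E\big[\sigma_\tau\mathbf 1_{\tau<L}\la v/|v|,x^*-x\ra_+\big].
\end{equation}

\begin{lemma}\label{lm:chain}
The following inequalities hold:
\begin{align}
\la g,x^*-x\ra+\tfrac\theta4\,\E\big[\hat s\,\la\hat v,x^*-x\ra_+\big]&\le-\Delta+3s+\e,\label{eq:minor}\\
\la g,h\ra&\le\Delta+17s+18\e,\label{eq:probe}\\
|g-g^0|&\le8\theta s.\label{eq:plain}
\end{align}
\end{lemma}

\begin{proof}
Consider one probed chain and write $f=f_i$. If $\tau=L$, then $f(x^*)\ge f(x)+\la\lambda_\tau,x^*-x\ra-\e$. Otherwise put $\ell=f(x)+\la\lambda_\tau,x^*-x\ra-2\sigma_\tau$, so that $f(x^*)\ge\ell$. We claim that also
\[
f(x^*)\ge\ell+\la v,x^*-x\ra-r|v|.
\]
For $v=\lambda_{\tau+1}-\lambda_\tau$, this follows from the subgradient inequality for $\lambda_{\tau+1}$. For $v=\lambda'_{\tau+1}-\lambda_\tau$, combine $\la v,h\ra\ge-r|v|$ with
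\[
f(x^*)\ge f(x-h)+\la\lambda'_{\tau+1},x^*-x+h\ra-\sigma_\tau,\qquad f(x-h)\ge f(x)-\la\lambda_\tau,h\ra-\sigma_\tau.
\]
Since $v$ was rejected, $|v|>\theta\sigma_\tau/4$. Therefore
\[
f(x^*)\ge\ell+|v|\big(\la v/|v|,x^*-x\ra-r\big)_+\ge\ell+\tfrac\theta4\sigma_\tau\la v/|v|,x^*-x\ra_+-\sigma_\tau .
\]
Taking expectations and using \eqref{eq:vhat} proves \eqref{eq:minor}.

Next, $|\lambda_\tau-\lambda'_\tau|\le4\theta\sigma_\tau$. For $\tau\ge1$ this holds because level $\tau$ passed, and for $\tau=0$ because $H\succeq nI$. Hence
\[
\la\lambda_\tau,h\ra\le\la\lambda'_\tau,h\ra+16\sigma_\tau\le f(x)-f(x-h)+17\sigma_\tau.
\]
Now \eqref{eq:probe} follows from $\E\sigma_\tau\le s+\e$ and $F(x-h)\ge F(x^*)-\e$.

Finally, let a plain chain share $i$ and all $\lambda_k$ with the probed one, and call its stopping level $\tau^0$. A level that passes in the probed chain has $|\lambda_k-\lambda_{k-1}|\le2\theta\sigma_k$, so it passes in the plain chain. Thus $\tau^0\ge\tau$, and
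\[
|\lambda_{\tau^0}-\lambda_\tau|\le\sum_{\tau<k\le L}8\theta\sigma_k\le8\theta\sigma_\tau\mathbf 1_{\tau<L}.
\]
This proves \eqref{eq:plain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
\emph{Accuracy of the batches.} A chain generated up to level $k$ contributes at most $16\theta\sigma_k/M_k$ to either estimate after centering. The squares of these bounds sum to $256\theta^2(L+1)\e^2/M$. Take $M=\lceil512\theta^2(L+1)\ln(4/\beta)\rceil$, with $\beta$ chosen below. Then both estimates have variance at most $\e^2$. By \eqref{eq:azuma}, with probability $1-\beta$ both are within $\e$ of their means. We then call the batch \emph{accurate}.

\emph{A bounded quantity.} Let
\[
Z=\min\Psi-\Psi(x^*)+\ln\det(H(x^*)/n).
\]
Initially $Z\ge-n$. A rejected $v$ has $|v|>\theta\e/2$ and $\|v\|_2\le2\sqrt n$, so every cut has $\|u_j\|_2\le\sqrt n/\e$. Hence, at all times,
\begin{equation}\label{eq:Hbound}
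nI\preceq H\preceq n(1+T/\e^2)I,\qquad Z\le n\ln(1+T/\e^2).
\end{equation}
Let $\iota$ indicate that a cut is added. By Lemma~\ref{lm:update} and $\psi(a)\le5a_+$, an iteration that does not abort increases $Z$ by at least
\[
X=\iota\rho^2/10-90(\zeta^2+\eta^2|\hat g|^2)-\eta\la\hat g,x^*-x\ra-5\iota\rho\la\hat v,x^*-x\ra_+ .
\]
In an aborted iteration we draw $\iota$ anyway and define $X$ by the same formula.

\emph{Drift.} Condition on everything before the third batch. Suppose that $\Delta\ge3\e$ and that the first two batches were accurate. Put $G=|g|+s+\e$, so that $\zeta/5\le\eta G\le\zeta$. By \eqref{eq:plain}, $|g-\hat g^0|\le8\theta s+\e$. The choice of $h$ then gives
\[
r|g|\le\la g,h\ra+r(16\theta s+3\e).
\]
With \eqref{eq:probe}, we obtain $G\le21\theta(\Delta+s+\e)\le42\theta(\Delta+s-\e)$.

Both $\E|\hat g|^2$ and $\E\hat s^2$ are at most $G^2$, and $y-y^2\le\min\{1,y\}\le y$ for $y\ge0$. Using $b\rho^2/10=4$, $5\rho b=\theta/4$ and \eqref{eq:minor},
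\[
\E X\ge\eta(\Delta+s-\e)-(4b+90)\eta^2G^2-90\zeta^2\ge\frac{\zeta}{210\,\theta}-(4b+180)\zeta^2=\frac{\zeta}{420\,\theta}=:c_0 .
\]
If the third batch is accurate as well, then $|q|\le\eta G\le\zeta$, and there is no abort.

\emph{Stopping.} Call an iteration \emph{counted} if it is reached, all earlier ones are counted, $\Delta\ge3\e$, and its first two batches are accurate. This is decided before its third batch. If $T'$ iterations are counted, the sum of $X$ over them therefore has mean at least $c_0\E T'$.

By \eqref{eq:Hbound}, the counted iterations that do not abort contribute at most $n+n\ln(1+T/\e^2)$ to this sum. Since $\|x\|_2\le T$ and $\eta\le1/\e$, an aborted one contributes at most $X_{\max}=1+2(L+1)(T+1)\sqrt n/\e$. Choose $\beta=1/(12TX_{\max})$. A counted iteration aborts with total probability at most $T\beta$, so
\[
c_0\,\E T'\le n+n\ln(1+T/\e^2)+1.
\]
For a suitable $T=O(n\ln(n/\e))$, this gives $\Pr(T'=T)\le1/4$. Also, all batches are accurate with probability at least $3/4$. If they are accurate and $T'<T$, then the first uncounted iteration has $\Delta<3\e$.

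\emph{Cost.} Level $k$ is generated in $\sum_{l\ge k}M_l\le\frac43M\sigma_k^2/\e^2$ chains of a batch. Forming $H$, inverting it and computing $\nabla\Psi$ takes $O(n^3+Tn^2)$ operations, and this is done $O(1)$ times per iteration.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

By Proposition~\ref{prop}, it suffices to find $\hat p\in S_1(n)$ with $F(\hat p)\le F(p^*)+O(\e')$, with an absolute constant. Every transmitted point of the simplex is first rounded to a dyadic point of the simplex within $\ell_1$-distance $\e'$. This changes each $f_i$, and each inner product with a vector of $\Lambda$, by at most $\e'$. The final broadcast costs $\tO(mn)$ operations. In each case we show that $\tO(T_*)$ passes with $\tO(n)$ bits per edge suffice. A pass takes at most $2D$ rounds.

\subsection*{Case A}

Let $\eta=\max\{n^{-1/2},\e'\}$. Put $\omega=4\eta$ if $\eta=n^{-1/2}$, and $\omega=0$ otherwise. Use $T=\lceil\ln(en)/(\eta\e')\rceil$ blocks of equal length, the shortest for which the total length $N$ is at least $n\ln(8m/\delta)/\e'^2$.

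Agent $i$ starts from $\ell=\lambda_{i,0}=0$. In block $t$ it receives $p_t$ and repeats, with fresh samples,
\[
\ell\leftarrow\mathrm{Proj}_\Lambda\Big(\ell+\sqrt{n/N}\,\big(p_t-\pi(\ell,Y)-\omega(\ell-\lambda_{i,t-1})\big)\Big).
\]
Let $\lambda_{i,t}$ be the mean of the points at which gradients were taken in the block, and let $\bar\lambda_t=\frac1m\sum_i\lambda_{i,t}$. The agents round their vectors to multiples of $\e'$, and the root obtains the mean $\tilde\lambda_t$ of the rounded vectors. It sets $p_t\propto\exp(-\eta(\sum_{s<t}\tilde\lambda_s+\tilde\lambda_{t-1}))$, with $\tilde\lambda_0=0$.

The local steps are stochastic gradient ascent on the $\omega$-strongly concave functions
\[
G_t(\ell)=J_i(\ell,p_t)-\tfrac\omega2\|\ell-\lambda_{i,t-1}\|_2^2.
\]
The stochastic gradients have norm at most $10$, so the linearized regret over $\Lambda$ is $O(\sqrt{nN})$. Let $\xi_s$ be the gradient noise, which has $\|\xi_s\|_1\le2$. Passing to true supergradients adds at most $\sqrt n\|\sum_s\xi_s\|_2+|\sum_s\la\xi_s,\ell_s\ra|$. By \eqref{eq:azuma}, with probability $1-\delta$ the total is $O(\e'N)$ for all agents. Strong concavity and Jensen's inequality in each block then give, for all $\lambda\in\Lambda$,
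\[
\sum_t\big[G_t(\lambda)-G_t(\lambda_{i,t})+\tfrac\omega2\|\lambda-\lambda_{i,t}\|_2^2\big]\le O(\e'T).
\]
Telescope, maximize over $\lambda$, and use $J_i(\lambda_{i,t},p_t)\le f_i(p^*)+\la\lambda_{i,t},p_t-p^*\ra$. After averaging over $i$, the mean iterate $\hat p$ satisfies
\[
T\big(F(\hat p)-F(p^*)\big)\le\sum_t\la\bar\lambda_t,p_t-p^*\ra-\frac\omega2\sum_t\|\bar\lambda_t-\bar\lambda_{t-1}\|_2^2+\frac{\omega n}2+O(\e'T).
\]

Optimistic exponential weights has regret at most $\eta^{-1}\ln n+\eta\sum_t\|\tilde\lambda_t-\tilde\lambda_{t-1}\|_\infty^2$ against the losses $\tilde\lambda_t$ \cite{SALS}. So the first sum is at most
\[
\eta^{-1}\ln n+2\eta\sum_t\|\bar\lambda_t-\bar\lambda_{t-1}\|_\infty^2+O(\e'T).
\]
If $\omega=4\eta$, the squared differences are absorbed by the negative sum, and $\omega n/2=2/\eta$. If $\omega=0$, they contribute at most $8\e'T$. Either way, $F(\hat p)-F(p^*)=O(\e')$. The cost is $mN$ samples and $O(mnN)$ operations.

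\subsection*{Case B}

Let $T=\lceil\ln(4n/\delta)/\e'^2\rceil$, and start from the uniform vector. In pass $t$, a uniformly random agent $i_t$ applies Lemma~\ref{lm:oracle} at $p_t$, with $\sigma=\e'$ and $\beta=\delta/(2T)$, and returns $\lambda_t$. The root sets $p_{t+1}\propto\exp(-\e'\sum_{s\le t}\lambda_s)$. If no call fails, the regret bound for exponential weights gives
\[
\sum_t\big(f_{i_t}(p_t)-f_{i_t}(p^*)\big)\le\sum_t\la\lambda_t,p_t-p^*\ra+\e'T\le\frac{\ln n}{\e'}+O(\e'T).
\]
The summands on the left are bounded by $2$ and have conditional means $F(p_t)-F(p^*)$. By \eqref{eq:azuma} and convexity, the mean iterate has error $O(\e')$ with probability $1-\delta$. A pass costs $\tO(n/\e^2)$ samples and $\tO(n^2/\e^2+nD)$ operations.

\subsection*{Case C}

\emph{Oracle and comparators.} Apply Theorem~\ref{th:general} with $x^*=p^*$ and accuracy $\e'$, using Lemma~\ref{lm:oracle} as the oracle. By \eqref{eq:Hbound}, Lemma~\ref{lm:hess} and the slack in Lemma~\ref{lm:update} and in the choice of $h$, both $x$ and $h$ can be rounded to $O(\ln(n/\e'))$ bits per entry.

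To fix a comparator, the root factors $H(x)=UU^T$. It draws a fresh $l\times n$ matrix $\Gamma$ with independent entries $\pm l^{-1/2}$ and forms $S=\Gamma U^{-1}$. For a vector $v$ independent of $\Gamma$, we have $\frac23|v|\le\|Sv\|_2\le\frac32|v|$ with probability $1-2e^{-\Omega(l)}$ \cite{Ach}. The root rounds $S$ so that $\|Sv\|_2$ changes by at most $\e'/4$ on $[-2,2]^n$. An agent accepts $(v,\vartheta)$ if $\|Sv\|_2\le\vartheta$. All thresholds exceed $\e'$, so this answer is valid whenever the above bounds hold. Each chain makes all its oracle calls regardless of the tests, so the tested vectors are independent of the current $\Gamma$.

Consider the ideal run in which failed oracle answers are replaced by exact ones and invalid comparator answers are reversed. Theorem~\ref{th:general} applies to this run. There are polynomially many calls and tests. So with $l$ and $\ln(1/\beta)$ logarithmic, the real and ideal runs coincide with probability $1-\delta/3$. With $O(\ln(2/\delta))$ repetitions, Proposition~\ref{prop} shows that some candidate $P(x)$ has error at most $4\e'$ with probability $1-\delta/3$.

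\emph{Selection.} For each of the $\tO(n)$ candidates $p$, compute $\sum_{k=0}^L\mathrm{avg}_k[\hat f_k-\hat f_{k-1}]$. Here $\hat f_k$ is the value returned by the agent of the chain at accuracy $\sigma_k$, and $\hat f_{-1}=0$. In the ideal run, the terms at level $k$ are bounded by $4\sigma_k$, and the mean of the estimate is within $\e'$ of $F(p)$. By \eqref{eq:azuma}, with $M=\tO(1)$ all estimates are within $2\e'$ with probability $1-\delta/3$. So the selected point has error $O(\e')$.

\emph{Cost.} A batch or a value estimate takes one pass. The root draws the indices of the chains. It sends the query points, $S$, and the number of chains at each level into the subtrees that contain a drawn index. These numbers are split at random along the way, in proportion to subtree sizes. A subtree returns its exact dyadic sums and its counts for each level, together with one vector $v$ chosen with probability proportional to its contribution. Each message has $\tO(n)$ bits.

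By Lemma~\ref{lm:oracle}, a pass uses
\[
\sum_{k=0}^L\tO(\sigma_k^2/\e^2)\cdot\tO(n/\sigma_k^2)=\tO(n/\e^2)
\]
samples and $\tO(n^2/\e^2)$ local operations. It has $\tO(\e^{-2})$ chains, so relaying costs $\tO(nD/\e^2)$. The root spends $\tO(n^3)$, which is $\tO(n^2/\e^2)$ because $n\le\e^{-2}$. There are $\tO(n)$ passes. \qed

\section{Proof of Theorem~\ref{th:lower}}

We first construct flow networks whose value is hard to estimate. We then hide such a network in the measure of an agent, and arrange that a barycenter must reveal the values of $\Omega(K)$ of them.

\subsection{Networks with switches}

A \emph{network} is a directed multigraph with a source $\mathsf s$ and a sink $\mathsf t$, with no arcs into $\mathsf s$ or out of $\mathsf t$. Each arc is either \emph{fixed}, with capacity $1$, or a \emph{switch}, whose capacity is an unknown bit called its state. The graph is known, and a query reveals one state. The \emph{size} is the number of nodes plus the number of arcs.

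Let $\theta$ be a uniform bit, and let the states be drawn from a law that depends on $\theta$. We call the network \emph{$(N_0,\alpha)$-hard} if two conditions hold.
\begin{itemize}
\item The maximum flow always equals $g_0+\theta N_0$, for a constant $g_0$.
\item Every randomized algorithm that makes $q$ queries in expectation guesses $\theta$ with probability at most $\frac12+\alpha q$.
\end{itemize}
For example, $N_0$ parallel switches from $\mathsf s$ to $\mathsf t$, all in state $\theta$, form an $(N_0,1)$-hard network.

We use the following theorem of Belovs and Blais \cite{BB}. There is an absolute constant $\epsilon_0>0$ with this property. Call $f:\{0,1\}^d\to\{0,1\}$ \emph{far} if it differs from every monotone function on at least $\epsilon_02^d$ points. Then every adaptive randomized algorithm that distinguishes monotone from far functions with probability $2/3$ makes $\Omega(d^{1/4}/\ln^2d)$ queries.

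\begin{lemma}\label{lm:mono}
Let $d$ be large and $k=\lfloor d^{1/25}\rfloor$. There are laws $\mathcal D_0$ on monotone functions and $\mathcal D_1$ on far functions under which the transcripts of any decision tree of depth at most $k$ are within total variation $k^{-2}$.
\end{lemma}

\begin{proof}
Suppose not. By the minimax theorem, some random tree of depth $k$ has an acceptance probability on every far function that exceeds its acceptance probability on every monotone function by $k^{-2}$. Then $O(k^4)$ repetitions give a tester with $O(d^{1/5})$ queries, contradicting \cite{BB}.
\end{proof}

We need three substitutions.

\textbf{(S1) Parity.} Consider a switch $a\to b$ with state $s_1\oplus\dots\oplus s_w$. Replace it by nodes $(l,\beta)$, for $0\le l\le w$ and $\beta\in\{0,1\}$, where $(0,0)=a$ and $(w,1)=b$. Add $4w$ switches $(l-1,\beta)\to(l,\beta')$, each on exactly when $\beta\oplus\beta'=s_l$. The switches that are on form two disjoint paths, and one of them joins $a$ to $b$ exactly when the parity is $1$. The maximum flow is unchanged.

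\textbf{(S2) Moving a switch to the source.} Consider a switch $a\to b$ with state $s$. Replace it by new nodes $u,v$, by fixed arcs $a\to u$, $v\to u$, $v\to b$, $u\to\mathsf t$, and by switches $\mathsf s\to v$ and $\mathsf s\to u$ with states $s$ and $1-s$. Identify each node with its indicator of lying on the source side of a cut. The new arcs contribute
\[
1+s(u-v)+(a-u)_++(v-u)_++(v-b)_+ .
\]
For $s=0$, the minimum over $u,v$ is $1$. For $s=1$, the expression equals $1+(a-u)_++(u-v)_++(v-b)_+$, with minimum $1+(a-b)_+$. So the maximum flow grows by exactly $1$.

\textbf{(S3) Blocks.} Consider at most $\epsilon_02^{d-1}$ switches $\mathsf s\to v_j$ with a common state $s$. Draw $f\sim\mathcal D_s$. Replace the switches by a \emph{block} with a node $o$, nodes $z^-,z^+$ for $z\in\{0,1\}^d$, and these arcs:
\begin{itemize}
\item switches $\mathsf s\to z^-$ with state $f(z)$, and switches $z^+\to o$ with state $1-f(z)$;
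\item fixed arcs $z^-\to y^+$ for all $z\le y$, and fixed arcs $o\to v_j$.
\end{itemize}
If $f$ is monotone, no flow reaches $o$. If $f$ is far, there are at least $\epsilon_02^{d-1}$ disjoint pairs $z\le y$ with $f(z)>f(y)$ \cite{FLNRRS}. Indeed, outside a maximal family of such pairs $f$ is monotone, and a monotone partial function has a monotone extension. Then all arcs $o\to v_j$ can be supplied at once. The maximum flow is unchanged in both cases.

\subsection{Amplifying hardness}

Fix an integer $d_0$ with $2^{d_0}\ge8/\epsilon_0$. Put $B=2^{d-d_0}$ and $C_1=4+20\cdot2^{d_0}$. The point of the next lemma is that $C_1$ is an absolute constant, while $k$ grows with $d$.

\begin{lemma}\label{lm:amp}
Consider an $(N_0,\alpha)$-hard network with $N$ switches, where $B$ divides $N$. Then there is an $(N_0,\alpha')$-hard network with $C_1N$ switches and $O(2^dN)$ additional nodes and arcs, where
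\[
\alpha'=5\alpha/k+1400B^2/N .
\]
\end{lemma}

\begin{proof}
\emph{An expander.} Let $t_0=N/(1400B^2)$. There are five partitions of $[N]$ into parts of size $B$ such that every set $T$ of size $t\le t_0$ meets at least $3t$ parts in total. To see this, choose the partitions independently at random, and reveal the parts of the elements of $T$ one at a time. Each of the $5t$ steps repeats a part with conditional probability at most $2tB/N$. So some set of size $t$ fails with probability at most
\[
\binom Nt2^{5t}\Big(\frac{2tB}N\Big)^{2t}\le\Big(\frac{128eB^2t}N\Big)^t\le4^{-t},
\]
and these bounds sum to less than $1$. Since there are $5t$ incidences, it follows that
\begin{equation}\label{eq:unique}
\text{if $|T|\le t_0$, at least $|T|$ parts contain exactly one element of $T$.}
\end{equation}

\emph{Construction.} Let $x\in\{0,1\}^N$ be the states of the given network. Give each part an independent uniform bit, its \emph{key}. The \emph{mask} $r_j$ is the parity of $x_j$ and the keys of the five parts that contain $j$.

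Apply (S1) to each switch $j$, writing $x_j$ as the parity of its mask and its five keys. Apply (S2) to all switches governed by keys. Each key $s$ now governs $4B$ source switches with state $s$ and $4B$ with state $1-s$. Since $4B\le\epsilon_02^{d-1}$, we can apply (S3) to each of these groups, independently. The result has $4N+(10N/B)2^{d+1}=C_1N$ switches and the stated size. Its maximum flow exceeds the old one by a constant.

Let $\mathcal A$ be an algorithm for the new network with $q$ expected queries. Each query asks for a mask or for one value of the function in a block. We remove the two kinds of queries in turn.

\emph{From blocks to keys.} Consider a query $z$ to a block with state $s$ and current transcript $\tau$. Let $P_\beta=\mathcal D_\beta(f(z)=1\mid\tau)$. Draw a fresh uniform $U\in[0,1]$ and answer $\mathbf 1_{U<P_s}$. This reproduces the law of the answers exactly. The key is needed only if $U$ lies between $P_0$ and $P_1$, which we call a conflict. Until the first conflict, $\tau$ has positive probability under both laws, so $P_0$ and $P_1$ are defined. We read the key at the first conflict or at the $(k+1)$-st query to the block, whichever comes first.

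Fix $x$, all keys, the coins of $\mathcal A$, and the variables $U$ of all other blocks. The queries to the given block then form a decision tree, and the fixed data determine whether this tree is empty. Writing $\tau1$ for $\tau$ followed by the answer $1$, we have
\[
\mathcal D_s(\tau)\,|P_0-P_1|\le|\mathcal D_0(\tau1)-\mathcal D_1(\tau1)|+|\mathcal D_0(\tau)-\mathcal D_1(\tau)|.
\]
Sum over the transcripts of a given length less than $k$. By Lemma~\ref{lm:mono}, the first conflict occurs at a given step with probability at most $4k^{-2}$. So a queried block has a conflict in its first $k$ steps with probability at most $4/k$.

In expectation, at most $q$ blocks are queried, and at most $q/k$ are queried more than $k$ times. We obtain an algorithm $\mathcal A_1$ with the same success probability that reads at most $q$ masks and $5q/k$ keys in expectation.

\emph{From keys and masks to $x$.} Stop $\mathcal A_1$ before it reads more than $t_0$ masks. By Markov's inequality, this costs at most $q/t_0$ in success probability.

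Each answer is a linear form in the keys over $\mathbb F_2$, plus $x_j$ in the case of mask $j$. If the form is linearly independent of the earlier ones, the answer is a fair coin given $x$ and the past, and we simulate it by a coin. Otherwise take a linear dependency that involves the current query, and let $T$ be the set of masks in it. The answer is determined by the earlier answers and by $(x_j)_{j\in T}$, and we query those of these states that are not yet known.

If a part contains exactly one element of $T$, its key must cancel in the dependency, so $\mathcal A_1$ has asked for this key. Let $T^*$ be the union of all sets $T$ used in the run. A part that contains exactly one element of $T^*$ contains exactly one element of some such $T$. Since $|T^*|\le t_0$, \eqref{eq:unique} shows that $|T^*|$ is at most the number of keys read. The simulation thus makes at most $5q/k$ expected queries to $x$. Hence $\mathcal A$ succeeds with probability at most $\frac12+5\alpha q/k+q/t_0$.
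\end{proof}

\begin{lemma}\label{lm:hard}
For every constant $c>0$ and all large $n$, there is an $(N_0,\alpha)$-hard network of size at most $cn/\ln n$, with at least $N_0$ switches, such that $N_0$ and $1/\alpha$ are both at least $n^{1-O(1/\ln\ln n)}$.
\end{lemma}

\begin{proof}
Take $d=\lfloor\sqrt{\ln n}\rfloor$. Apply Lemma~\ref{lm:amp} to $N_0$ parallel switches, $L=\lceil\ln n/\ln(k/5)\rceil$ times. Then $L=O(\ln n/\ln\ln n)$, and the size is $O(2^dC_1^LN_0)$. So $N_0$ can be chosen as a multiple of $B$ with $N_0\ge n^{1-O(1/\ln\ln n)}$. For $k\ge10$, the recursion gives $\alpha\le(5/k)^L+2800B^2/N_0\le1/n+2800\cdot4^d/N_0$.
\end{proof}

\subsection{The price of observing a sample}

Since $\gamma\ln n\le\e$, an $\e$-solution is a $2\e$-solution of the unregularized problem. From now on we take $\gamma=0$ and accuracy $2\e$.

Our measures are mixtures of finitely many \emph{types}. A type is the uniform law on its own unit interval, on which the costs are constant, so the measures have densities. Each type has an \emph{allowed set} $X\subseteq[n]$. By the max-flow min-cut theorem, the least mass that a transport plan to $p$ sends outside the allowed sets is
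\begin{equation}\label{eq:hall}
\max_{U\subseteq[n]}\big\{\Pr(X\subseteq U)-p(U)\big\}.
\end{equation}

Some samples are \emph{hidden}, in the following sense. A hidden sample has a uniform index $e\in[N]$ and a sign. Given $e$, the sign is $+$ with probability $(1+\varrho(2x_e-1))/2$, where $x_e$ is an unknown bit and $0<\varrho\le1/4$. The indices own disjoint known sets of support points. At points not owned by $e$, the costs take known values that depend on neither $e$ nor the sign. The first evaluation of the sample at a point owned by $e$ is a \emph{hit}. We then reveal $e$ and the sign, which can only help the algorithm.

\begin{lemma}\label{lm:hit}
(a) If an algorithm makes $Q$ cost evaluations on hidden samples in expectation, its expected number of hits is at most $4Q/N$.

(b) Let $T=\lfloor1/(8\varrho^2)\rfloor\ge1/(16\varrho^2)$. The laws of $T$ signs with index $e$, for $x_e=0$ and for $x_e=1$, are within total variation $0.4$.
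\end{lemma}

\begin{proof}
(a) Before a hit, the index is uniform among those not yet excluded. If at most $N/2$ are excluded, an evaluation hits with probability at most $2/N$. In expectation, at most $2Q/N$ samples receive more than $N/2$ evaluations.

(b) Both laws have $\chi^2$-divergence $(1+\varrho^2)^T-1\le e^{1/8}-1$ from the uniform law. Their distance is therefore at most $\sqrt{e^{1/8}-1}<0.4$.
\end{proof}

\begin{lemma}\label{lm:easy}
For every $m\ge1$ and $\e\le1/160$, $\Omega(n^2/\e^2)$ expected cost evaluations are necessary.
\end{lemma}

\begin{proof}
Let $N=\lfloor n/2\rfloor$ and $\varrho=40\e$, and let the bits $x_e$ be independent and uniform. All agents have the same measure, and all samples are hidden. Index $e$ owns two points $e^+,e^-$. A sample with index $e$ and sign $\pm$ has cost $0$ at $e^\pm$ and cost $1$ elsewhere. Then $\W(p)$ is the total variation distance from $p$ to the law of this point.

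Guess $x_e$ by comparing $\hat p_{e^+}$ with $\hat p_{e^-}$. A wrong guess contributes at least $\varrho/(2N)$ to $\W(\hat p)$. So a $2\e$-solution errs on at most a tenth of the indices, and the mean error probability is at most $0.2$.

By Lemma~\ref{lm:hit}(b), the error probability at $e$ is at least $0.3$ minus the probability of more than $T$ hits with index $e$. So there are at least $NT/10$ expected hits. Lemma~\ref{lm:hit}(a) gives $Q\ge N^2T/40$.
\end{proof}

\subsection{The hard barycenter instance}

Take the network of Lemma~\ref{lm:hard}. Write each of its states as the parity of $w=\lceil3\log_2n\rceil$ \emph{shares}, drawn uniformly subject to that parity and independently for different switches. Apply (S1), and then apply (S2) to all switches. For small $c$, the resulting \emph{final network} has size at most $n/12$.

The final network has $N\ge N_0$ switches. They all leave the source and have distinct heads, and each state is a share or its complement. Exactly half of the switches are on, so the total capacity $g_1$ leaving the source is a constant. The maximum flow is $g_0+\theta N_0$, for a new constant $g_0$. Put
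\[
t=640\,\e,\qquad \varrho=\frac{tn}{2N_0}.
\]
If $K<3200^2$ or $\varrho>1/4$, then $K\le n^{O(1/\ln\ln n)}$, because $K\le\e^{-2}$. Lemma~\ref{lm:easy} then proves the theorem. Otherwise, let $M$ be the largest power of two not exceeding $K/3200^2$. Then $2M\le m$, $4M\le n$ and $t\sqrt M\le1/5$.

\emph{Support.} There are four kinds of support points. We assign masses to them as a function of a parameter $v\in[-1,1]^M$.
\begin{itemize}
\item Each node other than $\mathsf s$ and $\mathsf t$ is a point, with mass $\varrho/n$ times its out-degree.
\item Each switch $e$ has two points $e^+$ and $e^-$, with masses $1/n$ and $2/n$.
\item For $l\in[M]$, two points $(l,\pm)$ have masses $(1\pm v_l)/(4M)$.
\item The remaining points share the remaining mass equally.
\end{itemize}
The first two kinds comprise at most $n/6$ points, of total mass at most $1/4$. So this defines a vector $p(v)\in S_1(n)$. Let $\mathcal P$ be the set of all $p(v)$. Let $H$ be an $M\times M$ Hadamard matrix, and let $S_i=\{(l,H_{il}):l\in[M]\}$. Under $p(v)$, the set $S_i$ has mass $\frac14+\frac{(Hv)_i}{4M}$.

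\emph{Anchors.} Form $M$ groups of $\lfloor m/(2M)\rfloor$ agents. Together they contain between a quarter and a half of all agents. The other agents are \emph{anchors}. Their allowed sets are the pairs $\{(l,+),(l,-)\}$ and all other singletons, with the masses that these sets have in $\mathcal P$. Their cost is $\mathbf 1_{j\notin X}$.

The transport cost of an anchor vanishes on $\mathcal P$. It is at least the total variation distance to $\mathcal P$, since redirecting all mass into the allowed sets produces a point of $\mathcal P$. Every $\W_i$ is $1$-Lipschitz in total variation, and at least half of the agents are anchors. So replacing the output by a nearest point $p(\hat v)$ of $\mathcal P$ does not increase $\W$.

\emph{Groups.} Group $i$ receives an independent copy of $\theta$ and of the states of the final network, denoted $\theta_i$ and $(x_e)$. Its agents share one measure, with the following types.
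\begin{center}
\begin{tabular}{lll}
\toprule
Type & Allowed set $X$ & Mass\\
\midrule
Fixed arc not entering $\mathsf t$ & $S_i$ and its endpoints other than $\mathsf s$ & $\varrho/n$\\
Switch $e$, sign $+$ & $S_i\cup\{e^+,\mathrm{head}(e)\}$ & $(1+\varrho(2x_e-1))/n$\\
Switch $e$, sign $-$ & $S_i\cup\{e^-\}$ & $(1-\varrho(2x_e-1))/n$\\
Base & $S_i$ & $m_0$\\
Free & $[n]$ & the rest\\
\bottomrule
\end{tabular}
\end{center}
The cost is $\frac12\mathbf 1_{j\in S_i}+\mathbf 1_{j\notin X}\in[0,1]$. The first three rows have constant total mass, at most $1/6$.

We evaluate \eqref{eq:hall} at $p\in\mathcal P$. The set $[n]$ gives $0$, and sets not containing $S_i$ give at most $0$. For any other $U$, let $U_0$ be the set of nodes in it. Including $e^-$ never helps, and neither does including a point of the last two kinds outside $S_i$. The best choice for $e^+$ gains $\varrho x_e/n$ if $\mathrm{head}(e)\in U_0$, and nothing otherwise. So the best value for a given $U_0$ is
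\[
m_0-p(S_i)+\frac\varrho n\big(\text{capacity from $\mathsf s$ into $U_0$}-\text{capacity leaving $U_0$}\big).
\]
The bracket equals $g_1$ minus the capacity of the cut $U_0\cup\{\mathsf s\}$. Its maximum is $g_1-g_0-\theta_iN_0$. Multiplied by $\varrho/n$, this maximum lies in $[0,1/6]$. We can thus choose a constant $m_0\in[1/12,1/4]$ for which \eqref{eq:hall} equals $(a_i-p(S_i))_+$, where
\[
a_i=\tfrac14+\tfrac t4\vartheta_i,\qquad\vartheta_i=1-2\theta_i.
\]
The transport cost of group $i$ at $p=p(v)$ is therefore
\[
\tfrac12p(S_i)+(a_i-p(S_i))_+=\tfrac18\big|(Hv)_i/M-t\vartheta_i\big|+\tfrac12a_i .
\]

\emph{A barycenter reveals most $\theta_i$.} Let $\mathcal L(v)=\frac1M\sum_i|(Hv)_i/M-t\vartheta_i|$. On $\mathcal P$, the objective is a constant plus a multiple of $\mathcal L$, with factor at least $1/32$. So a $2\e$-solution gives $\mathcal L(\hat v)\le\min\mathcal L+t/10$.

To bound $\min\mathcal L$, let $\xi=tH^T\vartheta$, so that $H\xi/M=t\vartheta$. Let $v$ be $\xi$ clipped to $[-1,1]^M$. Then $|v_l-\xi_l|\le\xi_l^2/4$ and $\E\xi_l^4\le3M^2t^4$. Hence
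\[
\E\min\mathcal L\le\frac{\E\|v-\xi\|_2}M\le\frac{\sqrt3}4\sqrt M\,t^2\le\frac t{10}.
\]
Guess $\vartheta_i$ by the sign of $(H\hat v)_i$. A wrong guess contributes at least $t/M$ to $\mathcal L(\hat v)$. Allowing for the failure probability $1/10$,
\begin{equation}\label{eq:guess}
\frac1M\sum_{i=1}^M\Pr(\theta_i\text{ is guessed correctly})\ge0.7 .
\end{equation}

\emph{Each guess is expensive.} Fix $i$, and let $Q_i$ be the expected number of cost evaluations on samples of group $i$. We simulate the barycenter algorithm with queries to the network of Lemma~\ref{lm:hard}. The simulator generates all other groups itself. In group $i$, only the two switch types have unknown masses. Their samples are hidden, with index $e$ owning $e^+$, $e^-$ and $\mathrm{head}(e)$. So the simulator only has to supply the sign at each hit, which is a fresh noisy observation of one share. By Lemma~\ref{lm:hit}(a), there are at most $4Q_i/N$ expected hits.

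Let $P_0,P_1$ be the laws of the first $T$ observations of a share with value $0$ or $1$. For one state of the network of Lemma~\ref{lm:hard}, consider these observations for all its $w$ shares. Their joint laws under the two values of the state differ by $2^{1-w}(P_0-P_1)^{\otimes w}$. By Lemma~\ref{lm:hit}(b), they are within total variation $0.4^w\le n^{-3}$.

The simulator draws these initial observations as if every state were $0$. When it needs a $(T+1)$-st observation of a share, it queries the corresponding state. It then draws the $w$ shares from their conditional law given that state and the initial observations, and continues with them.

There are at most $n$ states. So the simulated run is within total variation $n^{-2}$ of the real one, jointly with $\theta_i$. It makes at most $n$ queries, and each query is preceded by more than $T$ hits on the shares of that state. Its expected number of queries is thus at most $4Q_i/(NT)+1/n$. By hardness, and since $\alpha\le1$,
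\[
\Pr(\theta_i\text{ is guessed correctly})\le\frac12+\frac{64\alpha\varrho^2Q_i}{N}+\frac2n .
\]
Together with \eqref{eq:guess}, this gives, for $n\ge20$,
\[
\sum_{i=1}^MQ_i\ge\frac{MN}{640\,\alpha\varrho^2}\ge\frac{M\,N_0^3}{640\cdot320^2\,\alpha\,n^2\e^2}\ge\frac{K\,n^{2-O(1/\ln\ln n)}}{\e^2}.
\]
This bounds the expected number of cost evaluations on a random instance, and hence on some fixed instance. \qed

\end{document}
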